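\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[$k$-spacings of the circular $\beta$-ensemble]{Independent approximation and the oscillation modulus for the $k$-spacings of the circular $\beta$-ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $\beta>0$ and consider the $N=[n/k]$ non-overlapping $k$-spacings of the circular $\beta$-ensemble with $n$ points, for an arbitrary step $k$. Discard those which fall in the two tails of probability $1/\log n$ of their common law. We show that the unordered set of the remaining spacings is close to an independent sample, truncated in the same way, in three senses. The two can be coupled so that on average at most $N^{1/2}(\log n)^C$ values differ. The spacings lying in any set of probability $w$ form a Poisson process, up to $w^{1/2}(\log n)^C$ in total variation. For windows $1/N\le a\le(\log n)^{-C}$, the oscillation modulus of the reduced empirical process obeys, in probability, the Stute and Erd\H{o}s--R\'enyi laws with the constants of the independent case. The constant $C$ depends only on $\beta$.
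\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Consider $n$ points on the circle $\mathbb R/n\mathbb Z$ with joint density proportional to
\[
\prod_{i<l}\bigl|\sin\bigl(\pi(x_l-x_i)/n\bigr)\bigr|^\beta ,
\]
where $\beta>0$ is fixed. This is the circular $\beta$-ensemble, scaled to have mean gap one. For $\beta=1,2,4$ it describes the eigenvalues of Dyson's orthogonal, unitary and symplectic ensembles. Starting from one of the points, chosen uniformly at random, we number the points counterclockwise and lift them to a sequence with $x_i<x_{i+1}$ and $x_{i+n}=x_i+n$. For $1\le k\le n/2$, the non-overlapping $k$-spacings are
\[
D_j=x_{jk}-x_{(j-1)k},\qquad 1\le j\le N=[n/k].
\]
They have a common continuous distribution function $H=H_{n,k}$. The variables $V_j=H(D_j)$ are thus uniform on $(0,1)$, and their reduced empirical process is
\[
\alpha_n(s)=N^{1/2}\bigl(N^{-1}\#\{j:V_j\le s\}-s\bigr),\qquad 0\le s\le 1 .
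\]

When $\beta=0$, the $D_j/n$ are the uniform $k$-spacings; see Pyke \cite{Pyke}, and \cite{ABH,BN} for Gaussian approximations. In that case Lo \cite{Lo} found that the oscillation modulus of $\alpha_n$ over windows of length $a$ follows, in probability, the laws known for an independent sample from Stute \cite{Stute} and Mason, Shorack and Wellner \cite{MSW}. He allows $k$ to grow, under a condition which confines it to $o((\log N)^{1/2})$ when $a\ge1/N$. These approximations rest on writing the spacings as independent exponential variables divided by their sum.

That representation is lost when $\beta>0$, since every point repels every other. The convergence of the empirical spacing distribution of random matrices is treated in \cite{KS,SV}, and Soshnikov \cite{Sosh} proved a functional central limit theorem for $\beta=2$, $k=1$. These results do not resolve increments of order $(a\log a^{-1})^{1/2}$ as $a\to0$. Poisson limits are known for the smallest gaps \cite{BAB,FW,Small}, which involve boundedly many spacings at one end of the distribution. We know of no earlier result on the fine structure of $\alpha_n$ inside $(0,1)$, even for $\beta=2$, $k=1$.

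Our aim is to show that Lo's conclusion holds for every $\beta>0$, with almost no restriction on the step, and to give a reason for it: once their order is forgotten, the spacings nearly \emph{are} an independent sample.

Let $L\ge\log n$ be any number; the main case is $L=\log n$. Put
\[
S=[1/L,\,1-1/L],\qquad \eta=\sum_{j:\,V_j\in S}\delta_{V_j},
\]
and let $\Pi$ be a Poisson process of intensity $N$ on $S$. In the three theorems, $n\ge n_0$, and the positive constants $n_0,c,C$ depend only on $\beta$. In particular they do not depend on $k$ or $L$.

\begin{theorem}\label{t1}
The ensemble can be coupled with independent uniform variables $U_1,\dots,U_N$ so that
\[
E\,\#\Bigl(\bigl(\{V_1,\dots,V_N\}\,\triangle\,\{U_1,\dots,U_N\}\bigr)\cap S\Bigr)\le L^CN^{1/2}.
\]
There is also a coupling for which the complete sets satisfy
\[
E\,\#\bigl(\{V_1,\dots,V_N\}\,\triangle\,\{U_1,\dots,U_N\}\bigr)\le N^{1-c}(\log n)^C .
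\]
\end{theorem}

\begin{theorem}\label{t2}
Let $\tau:S\to[0,1]$ be measurable and $w=\int_S\tau$. Keep each point $s$ of $\eta$ independently with probability $\tau(s)$. The total variation distance between the law of the resulting process and that of a Poisson process of intensity $N\tau$ is at most $L^Cw^{1/2}$.
\end{theorem}

\begin{theorem}\label{t3}
Let $1/N\le a\le 1$, and let $\mathcal I$ be a nonempty countable family of subintervals of $S$ of length at most $a$. Put
\[
\Omega(\xi)=\sup_{I\in\mathcal I}\bigl|\xi(I)-N|I|\bigr|,\qquad
\Delta=C\bigl(1+a^{3/4}N^{1/2}\log N\bigr).
\]
Then, for all real $u$,
\[
P(\Omega(\eta)\le u)\le P(\Omega(\Pi)\le u+\Delta)+L^Ca^{1/5},
\]
and the same holds with $\eta$ and $\Pi$ exchanged.
\end{theorem}

\begin{remark}
The bound in Theorem \ref{t2} does not involve the expected number $Nw$ of points kept. Taking $\tau$ constant shows that a random subsample of $\eta$ with almost $N$ points, up to a power of $L$, is asymptotically Poisson. Taking $L=\log n$ and $\tau=1_{[s,s+w]}$, with $s\in(0,1)$ fixed and $w=L^{-2C-1}$, shows that sorted spacings do not repel. Indeed, if $Nw\to\infty$, the successive differences of the first $[Nw/2]$ values $NV_j$ above $Ns$ are within $o(1)$ of independent standard exponential variables in total variation.
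\end{remark}

Define the oscillation modulus on $S$ by
\[
\Lambda_n(a)=\sup\{|\alpha_n(s')-\alpha_n(s)|:\ s,s'\in S,\ |s'-s|\le a\},
\]
and put $g(u)=u\log u-u+1$. In the corollaries $n\to\infty$, the parameters $k,L,a$ may vary with $n$, and $C_1$ is a large constant depending only on $\beta$.

\begin{corollary}\label{c1}
Suppose that $1/N\le a\le L^{-C_1}$, and let $z>0$ solve $Na\,g(1+z/(Na))=\log a^{-1}$. Then $N^{1/2}\Lambda_n(a)/z\to1$ in probability. In particular, under the same hypothesis, the following limits hold in probability.

\smallskip
\noindent (I) If $Na/\log a^{-1}\to\infty$, then $\Lambda_n(a)/(2a\log a^{-1})^{1/2}\to1$.

\smallskip
\noindent (II) If $a=\gamma N^{-1}\log N$ with $\gamma>0$ fixed, then
\[
\Lambda_n(a)/(2a\log a^{-1})^{1/2}\to(\gamma/2)^{1/2}(u_\gamma-1),
\]
where $u_\gamma>1$ and $g(u_\gamma)=1/\gamma$.

\smallskip
\noindent (III) If $a=\gamma_NN^{-1}\log N$ with $\gamma_N\to0$, then
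\[
N^{1/2}\log(1/\gamma_N)\,\Lambda_n(a)/\log N\to1 .
\]
\end{corollary}

The comparison is fine enough to give limit distributions. The first one below provides simultaneous confidence bands for the histogram of level spacings.

\begin{corollary}\label{c2}
(I) Divide $S$ into $m$ bins $I_1,\dots,I_m$ of equal length $a$. If $a\le L^{-C_1}$ and $Na/(\log N)^3\to\infty$, then for every real $u$,
\[
P\Bigl(\max_{i\le m}\frac{(\eta(I_i)-Na)^2}{Na}\le2\log m-\log\log m-\log\pi+2u\Bigr)\to\exp(-e^{-u}).
\]
(II) If $N\ge L^{C_1}$, then $N^2$ times the smallest distance between two points of $\eta$ converges in law to a standard exponential variable.
\end{corollary}

\begin{remark}
The step may be as large as $n/(\log n)^{C}$. On the other hand, the corollaries do not cover the two tails outside $S$, or windows longer than $L^{-C_1}$, and we do not treat $\beta=0$. They therefore do not contain the results of \cite{Lo}, which concern all of $[0,1]$. Riddell and Pagliaroli \cite{RP} observed Poisson statistics numerically for sums of eigenvalues. That related question is not settled here.
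\end{remark}

The main step is a change of variables which alters one point of $\eta$ and no other. The length gained by one spacing is taken from a nearby spacing in the upper tail, where $\eta$ does not see it. Summing the resulting likelihood ratios gives a random intensity which is concentrated around $N$.

The other tools are borrowed. We use the generator form of Stein's method \cite{Barbour} (see also \cite{CX,DST}), and bound its derivatives by the Fock space identity of \cite{LP}, in analogy with the Gaussian estimates of \cite{LNP}. Maxima are smoothed as in \cite{CCK}. Smooth changes of variables and convexity of the energy are standard for log-gases \cite{Joh,BEY}, and rigidity bounds sharper than our Lemma \ref{l2} are known \cite{NV}. Section 2 contains the lemmas and Section 3 the proofs of the results.

\section{Technical lemmas}

The letter $C$ denotes constants depending only on $\beta$, which may change from line to line. Since $L$ is large, constant factors can be absorbed into powers of $L$. If $N$ is at most a fixed power of $L$, the bounds on $S$ in the three theorems become trivial on enlarging $C$. (For Theorem \ref{t2}, note that the distance is at most $2Nw$.) We therefore assume that $N$ exceeds any fixed power of $L$ that we need. Put
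\[
\varrho=e^{-L^2/4}.
\]
As $N\le n\le e^L$, we have $NL^C\varrho\le\varrho^{1/2}\le1/N$.

Configurations are taken modulo a common translation. They form an open simplex $\mathcal X$, on which the law has density proportional to $e^{-\mathcal E}$, where
\[
\mathcal E(x)=-\beta\sum_{0\le i<l<n}\sigma(x_l-x_i),\qquad \sigma(u)=\log|\sin(\pi u/n)| .
\]
This law is invariant under shifts of the index. Tangent vectors are $n$-periodic sequences $v$ modulo constants. Write $\langle u\rangle=\operatorname{dist}(u,n\mathbb Z)$, and use the Euclidean norm
\[
\|v\|^2=\sum_{0\le i<l<n}\frac{(v_l-v_i)^2}{\langle l-i\rangle^2}.
\]
The energy is convex, with
\begin{equation}\label{hess}
\partial_v^2\mathcal E(x)\ge\beta\sum_{0\le i<l<n}\frac{(v_l-v_i)^2}{\langle x_l-x_i\rangle^2}.
\end{equation}

We use two standard facts. First, linear images of a log-concave law are log-concave, and a real log-concave variable $Y$ has a log-concave survival function and satisfies $P(Y\ge EY)\ge1/e$; see \cite{LV}. Second, let $\mu$ have density proportional to $e^{-\mathcal E}$ on a convex set where $\partial_v^2\mathcal E\ge\theta\|v\|^2$. If $f$ is $A$-Lipschitz on that set, then
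\begin{equation}\label{conc}
\mu\bigl(|f-\textstyle\int f\,d\mu|>r\bigr)\le2\exp\bigl(-\theta r^2/(2A^2)\bigr).
\end{equation}
This follows from the logarithmic Sobolev inequality of \cite{BL}.

\begin{lemma}\label{l1}
For all $i,l$ we have $(v_l-v_i)^2\le CL\|v\|^2$. Moreover,
\[
\sum_{j=1}^N(\partial_vD_j)^2=\sum_{j=1}^N(v_{jk}-v_{(j-1)k})^2\le CL\|v\|^2 .
\]
\end{lemma}

\begin{proof}
Let $A$ be a block of at most $n$ consecutive integers, and let $e(A)$ be the sum of $(v_l-v_i)^2/(l-i)^2$ over $i<l$ in $A$. Choose initial segments $A_0\subset\dots\subset A_q=A$ with $|A_0|=1$, $|A_p|\le2|A_{p-1}|$ and $q\le CL$. Let $\bar v_p$ be the average of $v$ over $A_p$. Then
\[
\bar v_p-\bar v_{p-1}=\frac1{|A_p||A_{p-1}|}\sum_{i\in A_{p-1}}\ \sum_{l\in A_p\setminus A_{p-1}}(v_l-v_i).
\]
Since $(l-i)^2\le2|A_p||A_{p-1}|$, the square of this is at most twice the sum of $(v_l-v_i)^2/(l-i)^2$ over the same pairs. Different $p$ use different pairs, so $(\bar v_q-\bar v_0)^2\le2q\,e(A)$.

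The same holds starting from the other end of $A$. The values of $v$ at the two ends thus differ by at most $(CL\,e(A))^{1/2}$. Both claims follow, because the blocks $\{(j-1)k,\dots,jk\}$ have no pair in common.
\end{proof}

For $m=1,2$ define the convex sets
\[
\mathcal B_m=\{x:\ |x_l-x_i-(l-i)|\le mL^4\ \text{for all } i,l\}.
\]

\begin{lemma}\label{l2}
We have $P(\mathcal B_1^c)\le\varrho$. If $f$ is $A$-Lipschitz on $\mathcal B_2$, then
\[
P\bigl(|f-E[f\mid\mathcal B_2]|>L^6A\ \big|\ \mathcal B_2\bigr)\le\varrho .
\]
\end{lemma}

\begin{proof}
Each gap $x_{i+1}-x_i$ is log-concave with mean one. It exceeds $2$ with probability at most $1/2$, and hence exceeds $L^2$ with probability at most $2^{-L^2/2}$. So the convex set $\mathcal C$ on which all gaps are at most $L^2$ has $P(\mathcal C^c)\le\varrho/2$.

On $\mathcal C$, (\ref{hess}) gives $\theta=\beta L^{-4}$. Since $\mathcal C$ is invariant under shifts of the index, $E[x_l-x_i\mid\mathcal C]=l-i$. Lemma \ref{l1} and (\ref{conc}) now give
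\[
P(\mathcal B_1^c\mid\mathcal C)\le2n^2e^{-L^3/C}\le\varrho/2 .
\]
On $\mathcal B_2$ we have $\langle x_l-x_i\rangle\le3L^4\langle l-i\rangle$. The second claim is then (\ref{conc}) with $\theta=\beta L^{-8}/9$.
\end{proof}

We now describe the change of variables. Let $\delta=1/(2L)$. Fix a smooth function $\psi_0:\mathbb R\to[0,1]$ which is supported in $[-1,1]$ and has $\psi_0(0)=1$. Let $\psi$ be the $n$-periodic extension of $\psi_0(\cdot/\delta)$. For a nonempty set $M$ of indices modulo $n$, put
\[
\Psi_x(u)=1-\prod_{m\in M}\bigl(1-\psi(u-x_m)\bigr),\qquad (T_tx)_i=x_i+t\Psi_x(x_i).
\]
Thus $T_t$ translates the points $x_m$, $m\in M$, by $t$. It fixes every point at distance at least $\delta$ from all of them, and it changes each difference $x_l-x_i$ by at most $|t|$. Put $Q=L|M|$, and let $M^+$ be the set of indices within $3L^4$ of $M$.

\begin{lemma}\label{l3}
There is $C_0\ge2$ such that, for $|t|\le Q^{-C_0}$, there is a smooth function $J_t>0$ on $\mathcal X$ with
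\begin{equation}\label{cov}
Ef(x)=E\bigl[f(T_tx)J_t(x)\bigr]
\end{equation}
for all bounded measurable $f$. On $\mathcal B_2$ it satisfies $J_t\le2$, $|\partial_tJ_t|\le Q^{C}$ and
\begin{equation}\label{grad}
|\partial_vJ_t|\le Q^C\sum_{i\in M^+}\sum_{l\ne i}\frac{|v_l-v_i|}{\langle l-i\rangle^2}.
\end{equation}
Here and below, sums over indices of points run over one period.
\end{lemma}

\begin{proof}
We have $|\Psi_x'|\le CQ$ and $|\Psi_x''|\le CQ^2$. For $C_0$ large, $|t\Psi_x'|\le1/2$, so $u\mapsto u+t\Psi_x(u)$ is an increasing diffeomorphism. The map $T_t$ translates the coordinates in $M$ and, given these, applies this diffeomorphism to each other coordinate. It is therefore a diffeomorphism of $\mathcal X$ with triangular Jacobian matrix. So (\ref{cov}) holds with
\[
\log J_t=\sum_{i\notin M}\log\bigl(1+t\Psi_x'(x_i)\bigr)+\beta\sum_{i<l}\Theta_{il},
\]
where
\[
\Theta_{il}=\sigma\bigl(x_l-x_i+t(\Psi_x(x_l)-\Psi_x(x_i))\bigr)-\sigma(x_l-x_i).
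\]

Let $x\in\mathcal B_2$. Then
\begin{equation}\label{dist}
\langle l-i\rangle\le\langle x_l-x_i\rangle+2L^4\le 2L^4\bigl(1+\langle x_l-x_i\rangle\bigr).
\end{equation}
Hence only terms with an index in $M^+$ are nonzero, and $|M^+|\le7L^4|M|$. Put
\[
b_i(v)=\sum_{l:\,\langle x_l-x_i\rangle\le2}|v_l-v_i|\le CL^8\sum_{l\ne i}\frac{|v_l-v_i|}{\langle l-i\rangle^2}.
\]
The derivatives of $\Psi_x(x_i)$ and $\Psi_x'(x_i)$ in the direction $v$ are at most $Q^Cb_i(v)$, and they vanish unless $i\in M^+$. This deals with the first sum.

Suppose that $\langle x_l-x_i\rangle\le1$, and choose lifts with $|x_l-x_i|\le1$. The function $\sigma(u)-\log|u|$ has bounded derivative on $[-2,2]$. Up to the difference of two of its values, $\Theta_{il}$ equals
\[
\log\Bigl(1+t\int_0^1\Psi_x'\bigl(x_i+r(x_l-x_i)\bigr)\,dr\Bigr).
\]
There is no singularity as $x_l-x_i\to0$. Taking $i\in M^+$, we get $|\partial_t\Theta_{il}|\le Q^C$ and $|\partial_v\Theta_{il}|\le Q^Cb_i(v)$.

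Suppose next that $r=\langle x_l-x_i\rangle>1$. We use $|\sigma'(u)|\le1/\langle u\rangle$ and $|\sigma''(u)|\le C/\langle u\rangle^2$. They give $|\partial_t\Theta_{il}|\le C/r$ and
\[
|\partial_v\Theta_{il}|\le\frac{C|v_l-v_i|}{r^2}+\frac{Q^C}{r}\bigl(b_i(v)1_{i\in M^+}+b_l(v)1_{l\in M^+}\bigr).
\]

By (\ref{dist}), $\sum_l(1+\langle x_l-x_i\rangle)^{-1}\le CL^5$. Summing the above bounds gives $|\partial_t\log J_t|\le Q^C$, and (\ref{grad}) for $\log J_t$. Since $J_0=1$, enlarging $C_0$ gives $J_t\le2$, and the lemma follows.
\end{proof}

Let $h$ be the density of $H$. Put $K=H^{-1}(S)=[y_0,y_1]$ and $b=L^{-C_0-2}$.

\begin{lemma}\label{l4}
We have $y_0\ge1/L$, $h\ge L^{-6}$ on $K$, and $P(D_1>y_1+b)\ge1/(2L)$.
\end{lemma}

\begin{proof}
The variable $D_1$ is positive and log-concave, with mean $k\ge1$. So for $0\le y\le1$,
\[
1-H(y)\ge(1-H(k))^{y/k}\ge e^{-y}\ge1-y .
\]
This gives $y_0\ge1/L$.

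Lemma \ref{l2} gives $y_1\le k+L^4$ and $\sup h\ge1/(4L^4)$. The function $h\circ H^{-1}$ is concave, since its derivative is $(h'/h)\circ H^{-1}$. Hence $h(H^{-1}(s))\ge\min(s,1-s)\sup h$, which gives the second claim.

For the last claim take $M=\{k\}$, $|t|\le L^{-C_0}$ and $A=(y_1,y_1+b]$. If $D_1(T_tx)\in A$, then $\delta\le D_1(x)\le n-\delta$, so $D_1(T_tx)=D_1(x)+t$. If $T_tx\in\mathcal B_1$, then $x\in\mathcal B_2$. Thus (\ref{cov}) gives
\[
P(D_1\in A,\ \mathcal B_1)\le2P(D_1+t\in A).
\]
Averaging over $t$, we obtain $P(D_1\in A)\le bL^{C_0}+\varrho\le1/(2L)$. Since $P(D_1>y_1)=1/L$, the claim follows.
\end{proof}

Let $\eta^j$ be $\eta$ with the point $V_j$ removed, if it is present. A function $G(s,\xi)$ of a point $s\in S$ and a configuration $\xi$ on $S$ is extended by zero for $s\notin S$. The next lemma is the main step.

\begin{lemma}\label{l5}
There are random functions $q_1,\dots,q_N:S\to[0,L^C]$ with the following properties. For every $j$ and every measurable $G$ with $|G|\le1$,
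\begin{equation}\label{key1}
\Bigl|E\,G(V_j,\eta^j)-E\int_Sq_j(s)G(s,\eta^j)\,ds\Bigr|\le3\varrho .
\end{equation}
Moreover, the sum $q=q_1+\dots+q_N$ satisfies
\begin{equation}\label{key2}
E\int_S\bigl(|q(s)-N|-L^CN^{1/2}\bigr)_+\,ds\le NL^C\varrho .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Finding a spacing in the upper tail.} Let $\omega$ be $0$ on $(-\infty,y_1+2b/3]$, $1$ on $[y_1+b,\infty)$, and linear in between. Put $R=\lceil L^{18}b^{-2}\rceil$, and assume that $N>2R$. Define
\[
\mathcal N_j=\{1\le l\le N:\ 0<|l-j|\le R\},\qquad Z_j=\sum_{l\in\mathcal N_j}\omega(D_l).
\]
By Lemma \ref{l4}, $E[Z_j\mid\mathcal B_2]\ge R/(3L)$. By Lemma \ref{l1}, $Z_j$ is $Cb^{-1}(RL)^{1/2}$-Lipschitz. The choice of $R$ and Lemma \ref{l2} give $P(Z_j<1)\le2\varrho$. Therefore the weights
\[
w_{jl}=\frac{\omega(D_l)}{\max(1,Z_j)},\qquad l\in\mathcal N_j,
\]
have sum at most one, and their sum equals one outside an event of probability at most $2\varrho$. Let $w_{jl}^t$ be the same expression with $D_l$ replaced by $D_l-t$, both in the numerator and in $Z_j$.

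\emph{Moving one point of $\eta$.} Put $\epsilon=(LR)^{-C_0}$, so that $\epsilon\le\min(b/3,\delta)$. For $l\in\mathcal N_j$ and $|t|\le\epsilon$, let $T^{jl}_t$ and $J^{jl}_t$ be given by Lemma \ref{l3}, with
\[
M=\{mk:\ \min(j,l)\le m<\max(j,l)\}
\]
and with parameter $t\operatorname{sgn}(l-j)$.

Suppose that $D_j,D_l\ge\delta$. Then $T^{jl}_t$ translates the endpoints of spacings which are indexed by $M$, and fixes all other endpoints. It thus adds $t$ to $D_j$, subtracts $t$ from $D_l$, and leaves the other spacings unchanged. We claim that, for every $x$,
\begin{equation}\label{move}
\bigl(w_{jl}\,G(V_j,\eta^j)\bigr)(T^{jl}_tx)=w^t_{jl}\,G\bigl(H(D_j+t),\eta^j\bigr),
\end{equation}
where the right side is evaluated at $x$. If $D_j<\delta$ or $D_l<\delta$, both sides vanish, because $\delta+\epsilon\le y_0$. Otherwise $w_{jl}(T^{jl}_tx)=w^t_{jl}$. When this weight is positive, both $D_l$ and $D_l-t$ exceed $y_1$, so $\eta^j$ is unchanged. This proves (\ref{move}).

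Let $\kappa$ be the triangular probability density on $[-\epsilon,\epsilon]$. For $y\in K$ put
\[
r_j(y)=\kappa(t)\sum_{l\in\mathcal N_j}J^{jl}_tw^t_{jl}\qquad\text{with } t=y-D_j ,
\]
this being zero if $|t|\ge\epsilon$. Apply (\ref{cov}) to (\ref{move}), integrate against $\kappa$, and sum over $l$. We get
\[
E\Bigl[G(V_j,\eta^j)\sum_lw_{jl}\Bigr]=E\int_Kr_j(y)\,G(H(y),\eta^j)\,dy .
\]
If $x\notin\mathcal B_2$, then $T^{jl}_tx\notin\mathcal B_1$. So the same change of variables gives
\[
E\Bigl[1_{\mathcal B_2^c}\int_Kr_j(y)\,dy\Bigr]\le E\Bigl[1_{\mathcal B_1^c}\sum_lw_{jl}\Bigr]\le\varrho .
\]
Define $q_j(s)=1_{\mathcal B_2}\,r_j(y)/h(y)$, where $y=H^{-1}(s)$. Then (\ref{key1}) holds, and $q_j\le L^C$ by Lemmas \ref{l3} and \ref{l4}.

\emph{Concentration of the sum.} Let $A_j$ be the set of indices within $3L^4$ of some $mk$ with $|m-j|\le R$. Each $A_j$ has at most $L^C$ elements, and each index lies in at most $L^C$ of these sets. Fix $s\in S$. On $\mathcal B_2$ the function $q_j(s)$ is locally Lipschitz, and Lemma \ref{l3} gives, almost everywhere,
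\[
|\partial_vq_j(s)|\le L^C\sum_{|m-j|\le R}|\partial_vD_m|+L^C\sum_{i\in A_j}\sum_{l\ne i}\frac{|v_l-v_i|}{\langle l-i\rangle^2}.
\]
By the Cauchy--Schwarz inequality, the innermost sum is at most
\[
C\Bigl(\sum_{l\ne i}\frac{(v_l-v_i)^2}{\langle l-i\rangle^2}\Bigr)^{1/2}.
\]
Sum over $j$, and use the Cauchy--Schwarz inequality again together with Lemma \ref{l1}. This shows that $q(s)$ is $L^CN^{1/2}$-Lipschitz on $\mathcal B_2$.

Let $\bar q(s)=E[q(s)\mid\mathcal B_2]$. By Lemma \ref{l2}, $|q(s)-\bar q(s)|\le L^CN^{1/2}$ outside an event of probability at most $2\varrho$. On that event the difference is at most $NL^C$.

Finally, apply (\ref{key1}) to functions of $s$ alone. Since $V_j$ is uniform, this gives $\int_S|Eq_j-1|\le3\varrho$. As $\bar q=Eq/P(\mathcal B_2)$, it follows that $\int_S|\bar q-N|\le CN\varrho$. This proves (\ref{key2}).
\end{proof}

For a function $\phi$ of finite configurations on $S$, write $\nabla_s\phi(\xi)=\phi(\xi+\delta_s)-\phi(\xi)$. For $0\le p\le1$, let $\xi_p$ be obtained from $\xi$ by keeping each point independently with probability $p$, and then adding an independent Poisson process of intensity $(1-p)N$.

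\begin{proposition}\label{p1}
Let $\phi$ be measurable, with $|\nabla_s\phi|\le1$. Suppose that, for $0\le p<1$ and every $\xi$ with at most $N$ points,
\[
\int_S|E\nabla_s\phi(\xi_p)|\,ds\le A_1(p),\qquad
\iint_{S^2}|E\nabla_s\nabla_{s'}\phi(\xi_p)|\,ds\,ds'\le A_2(p).
\]
Then
\[
|E\phi(\eta)-E\phi(\Pi)|\le L^C\int_0^1\bigl(N^{1/2}A_1(p)+NA_2(p)\bigr)\,dp+N^{-1}.
\]
\end{proposition}

\begin{proof}
Put $G_p(s,\xi)=E\nabla_s\phi(\xi_p)$. Then $|G_p|\le1$ and $\nabla_{s'}G_p(s,\xi)=p\,E\nabla_s\nabla_{s'}\phi(\xi_p)$. Differentiating the retention probability and the Poisson intensity gives
\[
\frac d{dp}E\phi(\xi_p)=\sum_{s\in\xi}G_p(s,\xi-\delta_s)-N\int_SG_p(s,\xi)\,ds .
\]
Hence $E\phi(\eta)-E\phi(\Pi)=\int_0^1\mathcal R_p\,dp$, where
\[
\mathcal R_p=\sum_jE\,G_p(V_j,\eta^j)-N\,E\int_SG_p(s,\eta)\,ds .
\]
Apply (\ref{key1}), and write
\[
G_p(s,\eta^j)=G_p(s,\eta)-1_S(V_j)\nabla_{V_j}G_p(s,\eta^j).
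\]
With $\Gamma(s',\xi)=\int_S|\nabla_{s'}G_p(s,\xi)|\,ds\le2$, we obtain
\[
|\mathcal R_p|\le E\int_S|q(s)-N|\,|G_p(s,\eta)|\,ds+L^C\sum_jE\,\Gamma(V_j,\eta^j)+3N\varrho .
\]
By (\ref{key2}), the first term is at most $L^CN^{1/2}A_1(p)+NL^C\varrho$. A second use of (\ref{key1}) gives
\[
E\,\Gamma(V_j,\eta^j)\le L^CA_2(p)+6\varrho .
\]
Integrating over $p$ completes the proof.
\end{proof}

\section{Proofs of the results}

Let $\Pi'$ be a Poisson process with finite intensity measure $\nu$, and let $F$ be bounded and measurable. The first two terms of the Fock space identity \cite[Theorem 1.1]{LP} give
\begin{equation}\label{fock}
\int\bigl(E\nabla_sF(\Pi')\bigr)^2\,d\nu(s)+\frac12\iint\bigl(E\nabla_s\nabla_{s'}F(\Pi')\bigr)^2\,d\nu(s)\,d\nu(s')\le\operatorname{Var}F(\Pi').
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}.}
Let $\phi$ be measurable with $|\nabla_s\phi|\le1$. We may take $A_1=1$. For fixed $s$ and $\xi$, let $F$ be $\nabla_s\phi(\xi_p)$ averaged over the deletions, viewed as a function of the added Poisson process. Since $|F|\le1$, (\ref{fock}) gives
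\[
\int_S\bigl(E\nabla_{s'}\nabla_s\phi(\xi_p)\bigr)^2\,ds'\le\frac1{(1-p)N}.
\]
So we may take $A_2(p)=((1-p)N)^{-1/2}$. Proposition \ref{p1} yields
\[
|E\phi(\eta)-E\phi(\Pi)|\le L^CN^{1/2}.
\]

The number $|\xi-\xi'|(S)$ of points in which two configurations differ is a lower semicontinuous metric on the Polish space of finite configurations on $S$. Its $1$-Lipschitz functions satisfy $|\nabla_s\phi|\le1$. The Kantorovich--Rubinstein theorem for such metrics \cite[Theorem 1.14]{Vil} gives a coupling with $E|\eta-\Pi|(S)\le L^CN^{1/2}$.

Now realize $\Pi$ as the restriction to $S$ of $U_1,\dots,U_{N'}$, where $N'$ is an independent Poisson variable with mean $N$. Since $E|N'-N|\le N^{1/2}$, gluing the two couplings proves the first claim.

The two samples together have on average $4N/L$ points outside $S$. The second claim follows from the first on taking $L=N^c\log n$ with $c$ small. \qed

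\medskip
\noindent\textbf{Proof of Theorem \ref{t2}.}
If $w\le N^{-2}$, the distance is at most $2Nw\le2w^{1/2}$. So assume that $w>N^{-2}$.

Let $A$ be a measurable set of configurations, and let $\phi(\xi)$ be the probability that the $\tau$-thinning of $\xi$ lies in $A$. The $\tau$-thinning of $\xi_p$ is the sum of a thinning $\xi'$ of $\xi$ and an independent Poisson process $\Pi'$ of intensity $(1-p)N\tau$. With $F(\zeta)=P(\xi'+\zeta\in A)$, we have
\begin{align*}
E\nabla_s\phi(\xi_p)&=\tau(s)\,E\nabla_sF(\Pi'),\\
E\nabla_s\nabla_{s'}\phi(\xi_p)&=\tau(s)\tau(s')\,E\nabla_s\nabla_{s'}F(\Pi').
\end{align*}
Since $0\le F\le1$, (\ref{fock}) and the Cauchy--Schwarz inequality allow us to take
\[
A_1(p)=\Bigl(\frac w{(1-p)N}\Bigr)^{1/2},\qquad
A_2(p)=\min\Bigl(\frac w{(1-p)N},\,2w^2\Bigr).
\]
The integral in Proposition \ref{p1} is then at most
\[
2w^{1/2}+w\bigl(1+\log_+(2Nw)\bigr)\le CLw^{1/2}.
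\]
As $N^{-1}\le w^{1/2}$ and $A$ is arbitrary, the theorem follows. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}.}
We may assume that $a\le L^{-5}$. Divide $S$ into $N^3$ equal cells. Apply (\ref{key1}) to the indicator that $\xi$ has a point in the cell of $s$. It shows that some cell contains two points of $\eta$ with probability at most
\[
N(L^CN^{-2}+3\varrho)\le L^Ca .
\]
The same bound holds for $\Pi$. Outside these events, replacing each $I\in\mathcal I$ by the union of the cells that meet it changes $\Omega$ by at most $3$. It is therefore enough to treat a family of at most $N^6$ intervals of length at most $2a$.

Let $\mathcal F$ consist of their indicators and the negatives of these. Put
\[
X_f(\xi)=\int f\,d\xi-N\int f,\qquad F=\lambda^{-1}\log\sum_{f\in\mathcal F}e^{\lambda X_f},
\]
where
\[
\lambda=\min\bigl(a^{-3/4}N^{-1/2},\ \tfrac1{80}\log a^{-1}\bigr).
\]
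Then $\Omega\le F\le\Omega+\lambda^{-1}\log(2N^6)$. If the minimum is attained by the second term, then $a^{3/4}\le80N^{-1/2}$, and so $\log a^{-1}\ge\frac12\log N$. In both cases,
\begin{equation}\label{shift}
\lambda^{-1}\bigl(1+\log(2N^6)\bigr)\le C\bigl(1+a^{3/4}N^{1/2}\log N\bigr).
\end{equation}

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For real $u'$ put $\phi=\chi(\lambda(F-u'))$. Write $\pi_f=e^{\lambda(X_f-F)}$, so that $\sum_f\pi_f=1$. As a function of the variables $X_f$, it satisfies
\[
|\partial_f\phi|\le C\lambda\pi_f,\qquad
|\partial_f\partial_{f'}\phi|\le C\lambda^2(\pi_f1_{f=f'}+\pi_f\pi_{f'}).
\]
Along the linear interpolation that adds one or two points, each $X_f$ changes by at most $2$. Each $\pi_f$ thus changes by a factor of at most $e^{4\lambda}\le a^{-1/20}$. Since $\int|f|\le2a$, we get, for every $\xi$,
\begin{align*}
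\int_S|\nabla_s\phi(\xi)|\,ds&\le C\lambda a^{19/20}\le CN^{-1/2}a^{1/5},\\
\iint_{S^2}|\nabla_s\nabla_{s'}\phi(\xi)|\,ds\,ds'&\le C\lambda^2a^{19/10}\le CN^{-1}a^{2/5}.
\end{align*}
Proposition \ref{p1} gives $|E\phi(\eta)-E\phi(\Pi)|\le L^Ca^{1/5}$. Choose $u'=u+\lambda^{-1}\log(2N^6)$. Then $\phi=1$ when $\Omega\le u$, and $\phi=0$ when $\Omega\ge u'+\lambda^{-1}$. Both inequalities now follow from (\ref{shift}). \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{c1}.}
Let $\mathcal I$ consist of the intervals $(s,s']\subset S$ with rational endpoints and length at most $a$. Then $\Omega(\eta)=N^{1/2}\Lambda_n(a)$ almost surely. Put $m=Na\ge1$ and $\ell=\log a^{-1}\to\infty$. Since $g(1+u)\le u^2/2$ for $u\ge0$, we have $z\ge(2m\ell)^{1/2}$.

For $C_1$ large, $\Delta=o(z)$ and $L^Ca^{1/5}\to0$. By Theorem \ref{t3}, it remains to show that $\Omega(\Pi)/z\to1$ in probability. This is classical, but we include a proof which covers arbitrary sequences. Fix $0<\varepsilon<1/2$ and put $X(I)=\Pi(I)-N|I|$.

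For the upper bound, divide $S$ into equal cells of length between $a/(2\ell^2)$ and $a/\ell^2$. There are $O(\ell^4/a)$ unions $I$ of consecutive cells with $|I|\le(1+\varepsilon)a$. For each of them, Chernoff's inequality gives
\[
P\bigl(|X(I)|\ge(1+\varepsilon)z\bigr)\le2\exp\bigl(-(1+\varepsilon)m\,g(1+z/m)\bigr)=2a^{1+\varepsilon}.
\]
Call an initial or final segment of a cell a piece. By Doob's inequality, a given cell has a piece with $X\le-\varepsilon z$ with probability at most $2e^{-\varepsilon^2\ell^3}$. With probability tending to one, none of these events occurs.

Any $I\in\mathcal I$ is one of the above unions with two pieces removed, so $X(I)\le(1+3\varepsilon)z$. If $I$ contains an endpoint of a cell, it is also such a union, possibly empty, with two pieces added. If not, $X(I)$ is the sum of the values of $X$ on two pieces, minus its value on the cell. In either case $X(I)\ge-(1+3\varepsilon)z$.

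For the lower bound, note that a Poisson variable with mean $m$ equals $r\ge1$ with probability at least $(3\sqrt r)^{-1}e^{-mg(r/m)}$. Sum this over the integers $r$ with $(1-2\varepsilon)z\le r-m\le(1-\varepsilon)z$, and use the convexity of $g$. For $|I|=a$ and $n$ large, we get
\[
P\bigl(X(I)\ge(1-2\varepsilon)z\bigr)\ge\frac{\varepsilon z-1}{3(m+z)^{1/2}}\,a^{1-\varepsilon}\ge a^{1-\varepsilon}.
\]
Since $S$ contains at least $1/(2a)$ disjoint intervals of length $a$, it follows that
\[
P\bigl(\Omega(\Pi)<(1-2\varepsilon)z\bigr)\le\exp(-a^{-\varepsilon}/2)\to0 .
\]

Finally, the equation for $z$ gives $z\sim(2m\ell)^{1/2}$ in case (I), $z\sim\gamma(u_\gamma-1)\log N$ in case (II), and $z\sim\log N/\log(1/\gamma_N)$ in case (III). \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{c2}.}
(I) The counts $\Pi(I_i)$ are independent Poisson variables with mean $Na$, and $(\log m)^3=o(Na)$. By Cram\'er's moderate deviation theorem, their standardized tails at levels of order $(\log m)^{1/2}$ are equivalent to the normal tail. This gives the stated limit for $\Pi$.

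The limit is unaffected if the threshold for $\Omega(\Pi)$ is shifted by $o((Na/\log m)^{1/2})$. For $C_1$ large, $\Delta$ is of this size. Theorem \ref{t3} therefore transfers the limit to $\eta$.

(II) Fix $u>0$ and put $d=u/N^2$. Let $\phi(\xi)$ be the indicator that no two points of $\xi$ are within distance $d$. Let $W(\xi)$ be the $d$-neighbourhood of $\xi$. Then
\[
|\nabla_s\phi(\xi)|\le1_{W(\xi)}(s),\qquad
|\nabla_s\nabla_{s'}\phi(\xi)|\le1_{W(\xi)}(s)1_{W(\xi)}(s')+1_{\{|s-s'|\le d\}}.
\]
If $\xi$ has at most $N$ points, the number of points of $\xi_p$ has second moment $O(N^2)$. So we may take $A_1=O(N^{-1})$ and $A_2=O(N^{-2})$. Proposition \ref{p1} gives
\[
E\phi(\eta)-E\phi(\Pi)=O(L^CN^{-1/2})\to0 .
\]
Given that $\Pi$ has $r$ points, the probability that $\phi(\Pi)=1$ is $(1-(r-1)d/|S|)_+^r$. Since $r/N\to1$ in probability and $|S|\to1$, we conclude that $E\phi(\Pi)\to e^{-u}$. \qed

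\end{document}
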